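\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\vD}{\mathbf D}
\newcommand{\vS}{\mathbf S}
\newcommand{\vU}{\mathbf U}
\newcommand{\vW}{\mathbf W}
\newcommand{\vX}{\mathbf X}
\newcommand{\vZ}{\mathbf Z}
\newcommand{\va}{\mathbf a}
\newcommand{\vr}{\mathbf r}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\vDelta}{\boldsymbol{\Delta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\tX}{\tilde{\mathbb{X}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
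\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\title{A Second-Moment Proof of the Limit Law for Testing Linear Operator
Constraints with Incomplete Functional Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the limit theorem of Park, Han and Simpson for the
$L^2$ test of linear operator constraints in function-on-scalar regression with
partially observed responses. At each point of the domain, the mean squared
distance between the least-squares error and an i.i.d.\ sum can be computed
exactly. Integrating this identity yields the Gaussian limit of the estimator,
and with it the null distribution and local power of the test. Neither
empirical process theory nor uniform convergence is needed. A similar
calculation treats noisy discrete sampling of complete and partial curves at
once. The original statements require some corrections, each of which is
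explained, with counterexamples for the substantive ones.
\end{abstract}

\section{Introduction}

We revisit the large sample theory of a test for the shape of functional
regression coefficients proposed by Park, Han and Simpson \cite{PHS}. The
response of subject $i$ is recorded on a random set $\sI_i \subset [0,1]$, and
the complete response follows the model
\begin{equation} \label{model}
  Y_i(t) = \vX_i^\top \vbeta(t) + \vZ_i^\top \valpha(t) + \epsilon_i(t)
  \quad (t \in [0,1]).
\end{equation}
Here $\vX_i \in \mathbb{R}^p$, $\vZ_i \in \mathbb{R}^q$, the coefficient
functions belong to $L^2[0,1]$, and $\epsilon_i$ is centered with covariance
function $\gamma$. Let $\mathcal{L}$ be the projection onto the span of a given
orthonormal set $V \subset L^2[0,1]$, and let $\cC = \mathcal{I} - \mathcal{L}$
act on vector functions coordinate by coordinate. The null hypothesis and its
local alternatives are
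\begin{equation} \label{hypotheses}
  H_0: \cC\vbeta = \mathbf{0}, \qquad
  H_{1n}: \vbeta = \vbeta_0 + n^{-\tau/2}\vDelta,
\end{equation}
where $\cC\vbeta_0 = \mathbf{0}$, $\vDelta$ is square-integrable and
$\tau \in [0,1]$. The main theorem of \cite{PHS} is its Theorem 2.2, which
identifies the limit of the test statistic as a weighted sum of noncentral
$\chi^2$ variables. It rests on a functional central limit theorem (Theorem
2.1) and is then transferred to discretely sampled curves (Theorems 2.4 and
2.5). We prove all four and keep their numbers. Our references to \cite{PHS}
concern the arXiv version of December 2022.

The closest earlier result is due to Kraus \cite{Kraus2019}. In the framework
of \cite{Kraus2015}, he obtained the Gaussian limit of the mean of partially
observed curves, assuming that the fraction of curves observed at $t$ converges
uniformly in $t$. Park, Chen and Simpson \cite{PCS} derived that assumption
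from an entropy bound. The proof in \cite{PHS} combines their lemma with a
calculation of finite-dimensional limits, and follows
\cite{ZhangChen, Zhang2011} for the $\chi^2$ representation. For discrete data
it first establishes a uniform rate for each smoothed curve, by truncation,
covering and exponential inequalities. More recently, \cite{Ofner} obtained
limits in the supremum norm for means of partially observed curves, under
conditions on the increments of the curves and of the indicators.

Our contribution is to remove uniform convergence from the argument. The
statistic is an integral over $t$, so it is enough to bound a second moment at
each fixed $t$. The main theorem then follows from one elementary lemma on Gram
matrices, the identity \eqref{identity}, and the central limit theorem for
i.i.d.\ sums. The individual devices are familiar. Conditioning on the
observation pattern at a fixed point is used for the mean in \cite{Kraus2015},
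and comparing a statistic with a sum through second moments is the idea of
H\'ajek's projection method \cite[Chapter 11]{vdV}. Ill-conditioned Gram
matrices are often discarded in random-design least squares, as in \cite{CM}.
That smoothing errors average out across curves is well known in mean
estimation; see, for example, \cite{BHH}.

Read literally, the statements of \cite{PHS} fail in three respects, and we
deal with these as follows.
\begin{enumerate}
\item[(a)] The uniform convergence used in their proof does not follow from
their listed conditions, and without it the estimator can diverge. We prove the
theorem under that uniform convergence. We also prove it with no such
assumption when nearly singular Gram matrices are treated as singular.
\item[(b)] They define the fit by least squares, but their closed formula for
it is not the least-squares solution when there are both nuisance covariates
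and missing values. We prove the stated limit for the least-squares solution.
We also find the limit of the closed formula, which has an extra term.
\item[(c)] For discrete data with the larger of the permitted bandwidths,
$\vbeta$ needs more than one derivative. We add a smoothness condition in that
range only.
\end{enumerate}

Section \ref{sec:main} states the results, Section \ref{sec:examples} gives
counterexamples for (a)--(c), and Section \ref{sec:discussion} concludes. The
proofs are in the Appendix. The proof of the main theorem is Appendix
\ref{app:main}.

\section{Main results} \label{sec:main}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|$
for the $L^2[0,1]$ norm, and $\succeq$ for the positive semidefinite order.

\subsection{Partially sampled functional responses} \label{subsec:partial}

Let $\delta_i$ be the indicator function of $\sI_i$. Put $d = p+q$,
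$\vD_i = (\vX_i^\top, \vZ_i^\top)^\top$ and
$\vzeta = (\vbeta^\top, \valpha^\top)^\top$, so that
$Y_i = \vD_i^\top\vzeta + \epsilon_i$. We assume the following throughout.
\begin{itemize}
\item[A1:] The triples $(\vD_i, \epsilon_i, \delta_i)$ are i.i.d.\ with
mutually independent components, and the processes are jointly measurable in
$(t,\omega)$.
\item[A2:] The function $b(t) = E\delta_i(t)$ satisfies
$b_0 = \inf_t b(t) > 0$.
\item[A3:] $\int_0^1 \gamma(t,t) \dd t < \infty$, and
$\Sigma = E(\vD_i\vD_i^\top)$ is finite and nonsingular.
\end{itemize}
These are conditions C1, C2, C4 and the trace condition of \cite{PHS}, with the
independence and the covariate moments used in its proof written out. Its
condition C3, a parametrization of $\delta_i$, is not needed.

\subsubsection{Estimation of the coefficients and asymptotics}

The Gram matrix of the subjects observed at $t$ and its expectation are
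\[
  G_n(t) = \frac1n \sum_{i=1}^n \delta_i(t)\vD_i\vD_i^\top, \qquad
  G(t) = b(t)\Sigma .
\]
A convention is needed where $G_n(t)$ degenerates. If $nG_n(t) \succeq I$, set
$J_n(t) = 1$ and $M_n(t) = G_n(t)^{-1}$. Otherwise set both to zero. The
pointwise least-squares estimator with this cutoff is
\begin{equation} \label{estimator}
  \hat\vzeta(t) = M_n(t)\,\frac1n \sum_{i=1}^n \delta_i(t)\vD_i Y_i(t),
\end{equation}
and $\hat\vbeta$ consists of its first $p$ coordinates. Define
\[
  \vartheta(s,t) = \gamma(s,t)\,\frac{E\{\delta_i(s)\delta_i(t)\}}{b(s)b(t)},
  \qquad
  \Psi = \Sigma_{XX} - \Sigma_{XZ}\Sigma_{ZZ}^{-1}\Sigma_{ZX}.
\]
In \cite{PHS}, $\Psi$ is written as $E\Var(\vX \mid \vZ)$. The two expressions
agree when $E(\vX \mid \vZ)$ is linear in $\vZ$, which is in effect assumed at
the start of the proof there. We do not need this linearity.

\begin{thm} \label{thm:clt}
Under A1--A3, for fixed $\vbeta$ or along $H_{1n}$,
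\[
  \sqrt{n}\,(\hat\vbeta - \vbeta) \stackrel{d}{\to}
  \mathrm{GP}_p(\mathbf{0}, \vartheta\Psi^{-1})
  \quad \text{in } L^2([0,1];\mathbb{R}^p),
\]
where the limit is the centered Gaussian element with covariance function
$\vartheta(s,t)\Psi^{-1}$.
\end{thm}

The next two remarks connect \eqref{estimator} with the estimator displayed in
\cite{PHS}. They are proved in Appendix \ref{app:remarks}, and no theorem
depends on them.

\begin{rmk} \label{rmk:cutoff}
The proof in \cite{PHS}, like that in \cite{Kraus2019}, uses
\begin{equation} \label{uniform}
  \sup_t \Big| \frac1n\sum_{i=1}^n \delta_i(t) - b(t) \Big| = o_P(1).
\end{equation}
Under \eqref{uniform} we have $\sup_t |G_n(t) - G(t)| = o_P(1)$, so that
$J_n \equiv 1$ with probability tending to one. All our theorems then hold for
the least-squares estimator without a cutoff.
\end{rmk}

\begin{rmk} \label{rmk:formula}
Let $\tX$ be the $n \times p$ matrix of residuals from regressing the $\vX_i$
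on the $\vZ_i$ in the whole sample, and let
$\mathbb{W}(t) = \mathrm{diag}\{\delta_i(t)\}$. The closed formula in
\cite{PHS} is
$\hat\vbeta^w = (\tX^\top\mathbb{W}\tX)^{-1}\tX^\top\mathbb{W}\mathbf{Y}$.
This is the least-squares estimator if $q = 0$ or $\delta_i \equiv 1$. In
general it is not, because deleting rows destroys the orthogonality between
$\tX$ and the nuisance covariates. Put $\Lambda = \Sigma_{ZZ}^{-1}\Sigma_{ZX}$,
$\vU = \vX - \Lambda^\top\vZ$ and $\veta = \valpha + \Lambda\vbeta$, with
$\vbeta$ replaced by its limit along $H_{1n}$. If \eqref{uniform} holds and
$E|\vD|^2|\vZ|^2 < \infty$, then $\sqrt{n}(\hat\vbeta^w - \vbeta)$ has a
centered Gaussian limit with covariance function
\begin{equation} \label{extra}
  \vartheta(s,t)\Psi^{-1}
  + \frac{\Cov\{\delta(s),\delta(t)\}}{b(s)b(t)}\,
  \Psi^{-1} E\big[\{\vZ^\top\veta(s)\}\{\vZ^\top\veta(t)\}\vU\vU^\top\big]
  \Psi^{-1}.
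\end{equation}
So Theorem \ref{thm:clt} holds for $\hat\vbeta^w$ exactly when the second term
vanishes almost everywhere. In that case Theorem \ref{thm:main} and Corollary
\ref{cor:power} hold for it too, with the same proof.
\end{rmk}

\subsubsection{The test statistic}

With $\Psi_n = \tX^\top\tX/n$, the test of \cite{PHS} rejects for large values
of
\begin{equation} \label{statistic}
  T_n = \int_0^1 (\cC\hat\vbeta)(t)^\top (\tX^\top\tX)\,(\cC\hat\vbeta)(t)\dd t
      = n\,\big\|\Psi_n^{1/2}\cC\hat\vbeta\big\|^2 .
\end{equation}

\subsubsection{Asymptotics and power}

Regard $\vartheta$ as an integral operator and put
$\tilde\vartheta = \cC\vartheta\cC$. Choose an orthonormal basis $\{\phi_m\}$
of $L^2[0,1]$ with $\tilde\vartheta\phi_m = \lambda_m\phi_m$. Let
$\tilde\vDelta = \Psi^{1/2}\cC\vDelta$ and
$\pi_m^2 = \sum_{j=1}^p \langle\tilde\Delta_j, \phi_m\rangle^2$.

\begin{thm} \label{thm:main}
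Under A1--A3 and $H_{1n}$ with $\tau = 1$,
\[
  T_n \stackrel{d}{\to} T_\Delta = \sum_{m=1}^\infty \lambda_m B_m ,
\]
where the $B_m \sim \chi_p^2(\pi_m^2/\lambda_m)$ are independent, and a term
with $\lambda_m = 0$ stands for the constant $\pi_m^2$.
\end{thm}

The statement in \cite{PHS} leaves $\tau = 1$ implicit. It speaks of
convergence in probability, but specifies the limit only through its law.

\begin{cor} \label{cor:power}
Assume A1--A3.
\begin{enumerate}
\item[(i)] Under $H_0$, $T_n \stackrel{d}{\to} T_0 = \sum_m \lambda_m A_m$,
where the $A_m$ are i.i.d.\ $\chi_p^2$.
\item[(ii)] Let $t_\alpha$ be the upper $\alpha$-quantile of $T_0$, and let
$\cC\vDelta \neq \mathbf{0}$. If $\tau < 1$, then
$P(T_n \geq t_\alpha \mid H_{1n}) \to 1$. If $\tau = 1$, then
\[
  \liminf_{n\to\infty} P(T_n \geq t_\alpha \mid H_{1n})
  \geq P\big(T_0^{1/2} < \|\tilde\vDelta\| - t_\alpha^{1/2}\big),
\]
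and the right side tends to one as
$\sum_m \pi_m^2 = \|\tilde\vDelta\|^2 \to \infty$.
\end{enumerate}
\end{cor}

The last assertion takes the place of the case $\sum_m \pi_m^2 = \infty$ in
\cite{PHS}, which cannot occur for square-integrable $\vDelta$.

\subsection{Discrete observations with measurement errors} \label{subsec:kernel}

Suppose now that $Y_{i,m}^\ast = Y_i(T_{i,m}) + \varepsilon_{i,m}$ is recorded
for those $m \leq N_i$ with $T_{i,m} \in \sI_i$. Each curve is estimated on
$\sI_i$ by the Nadaraya--Watson smoother
\begin{equation} \label{smoother}
  \tilde Y_i(t) = \frac{\sum_m k_{i,m}(t) Y_{i,m}^\ast}{\sum_m k_{i,m}(t)},
  \qquad
  k_{i,m}(t) = \delta_i(T_{i,m})\,K\Big(\frac{T_{i,m}-t}{h}\Big).
\end{equation}
Let $\tilde\vbeta$ be computed from \eqref{estimator} with $\tilde Y_i$ in
place of $Y_i$. As in \cite{PHS}, the statistic
$n\|\Psi_n^{1/2}\cC\tilde\vbeta\|^2$ is called $T_n^\ast$ when
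$\delta_i \equiv 1$, and $T_n^{\ast\ast}$ in general.
\begin{itemize}
\item[B1:] The $T_{i,m}$ are i.i.d.\ with a density $f$ on $[0,1]$ that is
Lipschitz and bounded away from zero. The $\varepsilon_{i,m}$ are i.i.d.\ and
centered with finite variance, and the $N_i$ are i.i.d. These three families
are independent of each other and of the triples in A1.
\item[B2:] $K$ is a continuous symmetric density vanishing outside $[-1,1]$.
For some $\theta > 5/3$, $h \asymp n^{-\theta/5}$ and
$nP(N_1 < n^\theta) \to 0$.
\item[B3:] The paths $Y_i$ are Lipschitz, with a nonrandom constant $L$ that
does not depend on $n$.
\item[B4:] $\vbeta$ is Lipschitz, and if $\theta < 5/2$ so is $\vbeta'$. Under
$H_{1n}$ this is required of $\vbeta_0$ and $\vDelta$.
\end{itemize}
Conditions B1 and B2 describe the sampling scheme of \cite{PHS} and the kernels
used in its appendix. For a fixed law, B3 follows from its assumption
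$\max_{i \leq n}\|Y_i'\|_\infty = O_P(1)$, since maxima of unbounded i.i.d.\
variables diverge. By B3, $\vzeta = \Sigma^{-1}E(\vD Y)$ is Lipschitz. The
addition is therefore the condition on $\vbeta'$, a regression counterpart of
the smoothness of $EY$ assumed in Lemma A.2 of \cite{PHS}. Moments of order
above two, which are assumed there, are not needed.

\begin{thm} \label{thm:kernel}
Assume A1--A3, B1--B4 and $\delta_i \equiv 1$. Then
$(T_n^\ast)^{1/2} - T_n^{1/2} = o_P(1)$. Consequently
$T_n^\ast - T_n = o_P(1)$ under $H_0$ and under $H_{1n}$ with $\tau = 1$, and
Theorem \ref{thm:main} and Corollary \ref{cor:power} hold for $T_n^\ast$.
\end{thm}

The passage from square roots to $T_n^\ast - T_n$ uses $T_n = O_P(1)$, as does
the proof in \cite{PHS}.

\subsection{Composition of partial and discrete sampling} \label{subsec:comp}

For the composite scheme, \cite{PHS} assumes that for some $\nu > 2$,
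\begin{equation} \label{original}
  E\Big(\int_0^1 \delta_i(t)\dd t\Big)^{-\nu} < \infty, \qquad
  P\{\delta_i(s) \neq \delta_i(t)\} \leq C|s-t|^\nu .
\end{equation}
We also allow the following alternative.
\begin{itemize}
\item[B5:] $\sI_i$ is a finite union of disjoint intervals, and the length
$\ell_i$ of the shortest one satisfies $E\ell_i^{-3} < \infty$.
\end{itemize}

\begin{thm} \label{thm:comp}
Assume A1--A3, B1--B4, and either \eqref{original} or B5. Then the conclusions
of Theorem \ref{thm:kernel} hold with $T_n^{\ast\ast}$ in place of $T_n^\ast$.
\end{thm}

\begin{proof}
Appendix \ref{app:kernel} treats B5, and Theorem \ref{thm:kernel} is the
special case $\sI_i = [0,1]$. Suppose that \eqref{original} holds. Cutting
$[s,t]$ into $k$ equal parts gives
$P\{\delta_i(s) \neq \delta_i(t)\} \leq Ck^{1-\nu}$ for every $k$, so this
probability is zero. By Fubini's theorem, $\sI_i$ has measure $0$ or $1$ almost
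surely, and the moment condition excludes $0$. Almost surely, then,
$\delta_i = 1$ almost everywhere and at every $T_{i,m}$, and Theorem
\ref{thm:kernel} applies.
\end{proof}

\begin{rmk}
The proof shows that \eqref{original} permits no missing segments, which is our
reason for including B5. The simulation design of \cite{PHS} satisfies B5: its
observed set consists of two intervals with $\mathrm{Beta}(4,8)$ lengths.
\end{rmk}

\section{Counterexamples} \label{sec:examples}

The three examples correspond to (a)--(c) of the Introduction. In each, $p=1$,
$\epsilon_i$ is a fair random sign that is constant in $t$, the null hypothesis
is true, and the conditions listed in \cite{PHS} for the relevant theorem hold.

\subsection{Nearly singular Gram matrices}

Take $q = 0$, $\beta = 0$ and $V = \emptyset$. On $(1/(k+1), 1/k]$ let
$\delta_i$ be the $k$th binary digit of a uniform variable, and put
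$\delta_i(0) = 1$. Let $X_i = \exp(-\xi_i^{-2})$ with $\xi_i$ uniform on
$(0,1)$. With probability tending to one, $\min_i \xi_i \leq n^{-3/4}$, so
$\min_i X_i \leq \exp(-n^{3/2})$. Each of the intervals is observed for the
minimizing subject alone with probability $2^{-n}$, independently of the
others. With probability tending to one this happens for some $k \leq 3^n$. On
that interval the estimator without a cutoff has modulus $1/\min_i X_i$. Its
squared norm is thus at least $9^{-n}\exp(2n^{3/2})/2$, and the statistic
diverges however undefined values are filled in.

\subsection{The closed formula}

Take $Z = 1$, $X$ a fair sign, $\beta = 0$, $\alpha \equiv a$ and
$V = \emptyset$. Let $\delta_i$ be constant in $t$ and Bernoulli$(1/2)$. Then
\eqref{uniform} holds, $\Psi = 1$, $\vartheta = 2$, and \eqref{extra} equals
$2 + a^2$. The statistic built from $\hat\beta^w$ converges in law to
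$(2+a^2)\chi_1^2$, whereas the limit asserted in \cite{PHS} is $2\chi_1^2$.

\subsection{A coefficient with only one derivative}

Take $q = 0$, $X$ a fair sign, $\delta_i \equiv 1$, $f \equiv 1$ and
$5/3 < \theta < 5/2$. Let $V = \{\beta/\|\beta\|\}$, where
$\beta(t) = \sum_{j \geq 1} j^{-2}2^{-j}\cos(2\pi 2^j t)$. This function is
continuously differentiable, and $EY = 0$. The part of Appendix
\ref{app:kernel} that precedes the bias estimate does not use B4. It gives
$\sqrt n\,\|\tilde\beta - \hat\beta - a_n\| = o_P(1)$, with $a_n$ defined in
\eqref{bias}. We have $a_n = O(h)$ on $[0,1]$, and by \eqref{ratio},
\[
  a_n(t) = \int K(u)\{\beta(t+hu) - \beta(t)\}\dd u + O(h^3)
  \quad (h \leq t \leq 1-h).
\]
Choose $j$ with $1 \leq 2^j h < 2$, and let $g(t) = \cos(2\pi 2^j t)$. Since
$\langle\beta, g\rangle = O(h)$,
\[
  \langle \cC a_n, g\rangle
  = -\frac{1}{2^{j+1}j^2}\int K(u)\{1 - \cos(2\pi 2^j hu)\}\dd u + O(h^2).
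\]
The integral is a positive continuous function of $2^j h \in [1,2]$. Hence
$\sqrt n\,\|\cC a_n\| \geq c\sqrt n\,h/\log^2 h \to \infty$ for some $c > 0$.
So $T_n^\ast \to \infty$ in probability, while $T_n = O_P(1)$.

\section{Discussion} \label{sec:discussion}

In the main theorem, the error of the linear approximation depends on the
missingness mechanism only through the numbers $b(t)$. The joint law of
$\delta_i(s)$ and $\delta_i(t)$ enters only in the covariance of an i.i.d.\
sum. This is why the observed sets may be arbitrary. For estimating a mean, the
cutoff acts only where no curve is observed, so Theorem \ref{thm:clt} also
gives the $L^2$ limit of the mean estimator of \cite{Kraus2019} under A1--A3
without \eqref{uniform}. The method does not yield convergence in the supremum
norm, which requires path regularity such as that assumed in \cite{Ofner}.

\appendix

\section{Technical Details}

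Positive constants $c$ and $C$ do not depend on $n$ or $t$, and $\cF_t$ is the
$\sigma$-field generated by $\{\vD_i, \delta_i(t) : i \leq n\}$ at the single
point $t$. We use two classical results.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{Hoeffding}. A
Binomial$(m,\varrho)$ variable is at most $m\varrho/2$ with probability at most
$\exp(-m\varrho^2/2)$.
\item \emph{The central limit theorem} \cite[Theorem 2.7]{Bosq}. If $\xi_i$ are
i.i.d.\ centered elements of a separable Hilbert space with
$E\|\xi_1\|^2 < \infty$, then $n^{-1/2}\sum_{i \leq n}\xi_i$ converges in law
to the centered Gaussian element with the covariance of $\xi_1$.
\end{itemize}

\subsection{Technical Details for Section \ref{subsec:partial}}
\label{app:main}

\begin{lem} \label{lem:gram}
We have $\sup_t P\{J_n(t) = 0\} = o(1/n)$. Moreover, $E\tr M_n(t)$ is bounded
in $(n,t)$ and converges to $\tr G(t)^{-1}$ for each $t$.
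\end{lem}

\begin{proof}
By the law of large numbers there is a $k$ with
$P(\sum_{i \leq k}\vD_i\vD_i^\top \succeq I) \geq 1/2$. Form
$\lfloor n/k\rfloor$ disjoint blocks of $k$ subjects. Call a block good if all
its members are observed at $t$ and its sum of $\vD_i\vD_i^\top$ is
$\succeq I$. Blocks are good independently, with probability at least
$b_0^k/2$, and each good block contributes at least $I$ to $nG_n(t)$. By
Hoeffding's inequality there is a $c > 0$ such that, for all $t$ and
$n \geq k$,
\[
  P\{G_n(t) \succeq cI\} \geq 1 - e^{-cn}.
\]
On this event $\tr M_n(t) \leq d/c$, and $J_n(t) = 1$ once $n \geq 1/c$. Since
$\tr M_n(t) \leq dn$ always, the complement contributes at most $dne^{-cn}$ to
$E\tr M_n(t)$. Finally, $G_n(t) \to G(t)$ almost surely for each fixed $t$, and
bounded convergence gives the limit.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:clt}}

Let $\vS_n = n^{-1/2}\sum_i \delta_i\vD_i\epsilon_i$. As $M_nG_n = J_nI$,
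\begin{equation} \label{decomposition}
  \sqrt n\,(\hat\vzeta - \vzeta)
  = G^{-1}\vS_n + (M_n - G^{-1})\vS_n - \sqrt n\,(1 - J_n)\vzeta .
\end{equation}
The last term has expected squared norm at most
$n\|\vzeta\|^2\sup_t P\{J_n(t) = 0\} \to 0$. For the middle term, fix $t$ and
note that $E(\vS_n\vS_n^\top \mid \cF_t) = \gamma(t,t)G_n$. Since
$M_nG_nM_n = M_n$ and $EG_n = G$,
\begin{equation} \label{identity}
\begin{aligned}
  E\big|(M_n - G^{-1})\vS_n\big|^2
  &= \gamma(t,t)\,E\tr\big\{(M_n - G^{-1})G_n(M_n - G^{-1})\big\} \\
  &= \gamma(t,t)\,\big\{E\tr M_n - (2EJ_n - 1)\tr G^{-1}\big\}.
\end{aligned}
\end{equation}
By Lemma \ref{lem:gram} and A2, the last factor is bounded and tends to zero
for each $t$. Since $\gamma(t,t)$ is integrable, dominated convergence gives
$E\|(M_n - G^{-1})\vS_n\|^2 \to 0$.

The first term of \eqref{decomposition} is the normalized sum of the i.i.d.\
centered elements $\Sigma^{-1}\vD_i\delta_i\epsilon_i/b$. They have covariance
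function $\vartheta(s,t)\Sigma^{-1}$ and expected squared norm
$\tr(\Sigma^{-1})\int_0^1\gamma(t,t)/b(t)\dd t < \infty$. The central limit
theorem applies, and the upper left $p \times p$ block of $\Sigma^{-1}$ is
$\Psi^{-1}$. \qed

\subsubsection*{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:power}}

The matrix $\Psi_n$ is obtained from $n^{-1}\sum_i\vD_i\vD_i^\top$ as $\Psi$ is
from $\Sigma$, so $\Psi_n \to \Psi$ almost surely. By Theorem \ref{thm:clt},
$\vW_n = \Psi_n^{1/2}\cC\sqrt n(\hat\vbeta - \vbeta)$ converges in law to
$\vW \sim \mathrm{GP}_p(\mathbf{0}, \tilde\vartheta I_p)$. Under $H_{1n}$,
\begin{equation} \label{norm}
  T_n = \big\|\vW_n + n^{(1-\tau)/2}\Psi_n^{1/2}\cC\vDelta\big\|^2 .
\end{equation}
For $\tau = 1$, continuity of the norm and Parseval's identity give
\[
  T_n \stackrel{d}{\to} \|\vW + \tilde\vDelta\|^2
  = \sum_{m=1}^\infty\sum_{j=1}^p
    \langle W_j + \tilde\Delta_j, \phi_m\rangle^2 .
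\]
The inner products are jointly Gaussian and uncorrelated, with means
$\langle\tilde\Delta_j, \phi_m\rangle$ and variances $\lambda_m$. This is
Theorem \ref{thm:main}, and $\vDelta = \mathbf{0}$ gives part (i) of the
corollary. If $\tau < 1$ and $\cC\vDelta \neq \mathbf{0}$, then \eqref{norm}
diverges in probability because $\|\vW_n\| = O_P(1)$. The bound for $\tau = 1$
follows from $\|\vW + \tilde\vDelta\| \geq \|\tilde\vDelta\| - \|\vW\|$ and the
portmanteau theorem. \qed

\subsection{Technical Details for Sections \ref{subsec:kernel} and
\ref{subsec:comp}} \label{app:kernel}

\subsubsection*{Proof of Theorem \ref{thm:kernel}, and of Theorem
\ref{thm:comp} under B5}

By \eqref{statistic} and the triangle inequality, it suffices to show that
$\sqrt n\,\|\tilde\vbeta - \hat\vbeta\| = o_P(1)$. Replacing $N_i$ by
$\max(N_i, \lceil n^\theta\rceil)$ changes the sample with probability $o(1)$,
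so we may assume $N_ih \geq ch^{-4}$. Note that $nh^3 \to 0$. Put
$w_{i,m} = k_{i,m}/\sum_{m'}k_{i,m'}$ if $\ell_i \geq 2h$ and the denominator
is positive, and $w_{i,m} = 0$ otherwise. Let
\[
  R_i(t) = \sum_m w_{i,m}(t)\{Y_{i,m}^\ast - Y_i(t)\}, \qquad
  \vr_n = M_n\,\frac1n\sum_{i=1}^n \delta_i\vD_iR_i .
\]
A superscript $\beta$ will denote the first $p$ coordinates.

\medskip\noindent\emph{Reduction to $\vr_n$.}
By Markov's inequality, $P(\min_i\ell_i < 2h) \leq Cnh^3 \to 0$. If
$\ell_i \geq 2h$ and $t \in \sI_i$, then $\sI_i$ contains $(t-h,t)$ or
$(t,t+h)$, and $K((\cdot - t)/h)$ is positive on a subinterval of length $ch$
of this half window. That subinterval contains a cell of a fixed partition of
$[0,1]$ into $O(1/h)$ equal cells. The probability that some cell contains no
sampling time of some subject is at most $Cnh^{-1}\exp(-ch^{-4}) \to 0$. Hence,
with probability tending to one, $\tilde Y_i = Y_i + R_i$ on $\sI_i$ for all
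$i$, and then $\tilde\vbeta - \hat\vbeta = \vr_n^\beta$.

\medskip\noindent\emph{The weights.}
Fix $t$, drop the index $i$, and condition on $N$ and $\delta$, with
$t \in \sI$ and $\ell \geq 2h$. Because a half window lies in $\sI$, the sum
$\kappa = \sum_m k_m$ has mean $\mu \geq cNh \geq ch^{-4}$. Its variance is at
most $\|K\|_\infty\mu$. Therefore
\begin{equation} \label{ratio}
  w_m = k_m/\mu + w_m(1 - \kappa/\mu), \qquad E|1 - \kappa/\mu| \leq Ch^2,
\end{equation}
where the identity is valid also for $\kappa = 0$. If $[t-h,t+h] \subset \sI$,
the symmetry of $K$ and the Lipschitz property of $f$ give
\[
  E\sum_m k_m(T_m - t) = Nh^2\int uK(u)f(t+hu)\dd u = O(Nh^3).
\]
Since $\sum_m w_m \leq 1$, and $w_m = 0$ unless $|T_m - t| \leq h$, it follows
from \eqref{ratio} that
\begin{equation} \label{weights}
\begin{gathered}
  E\sum_m w_m^2 \leq E\max_m w_m \leq Ch^2, \\
  \Big|E\sum_m w_m(T_m - t)\Big|
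  \leq Ch^2 + h\,\mathbf{1}\{[t-h,t+h] \not\subset \sI\}.
\end{gathered}
\end{equation}
These bounds are trivial if $\ell < 2h$.

\medskip\noindent\emph{The variance.}
Given $\cF_t$, the $R_i(t)$ are independent. On $\{\delta_i(t) = 1\}$, B3 and
\eqref{weights} give $E\{R_i(t)^2 \mid \cF_t\} \leq Ch^2$. The errors
$\epsilon_i$ and $\varepsilon_{i,m}$ are centered and independent of the
covariates, indicators and sampling times. So on the same event
$E\{R_i(t) \mid \cF_t\} = \vD_i^\top\va_n(t)$, where
\begin{equation} \label{bias}
  \va_n(t) = E\Big[\sum_m w_m(t)\{\vzeta(T_m) - \vzeta(t)\}
  \,\Big|\, \delta(t) = 1\Big].
\end{equation}
Thus $\vr_n(t)$ has conditional mean $M_nG_n\va_n = J_n\va_n$, and its
conditional covariance is at most $Ch^2M_nG_nM_n/n = Ch^2M_n/n$. Lemma
\ref{lem:gram} yields
\[
  nE\|\vr_n - J_n\va_n\|^2 \leq Ch^2 \to 0 .
\]

\medskip\noindent\emph{The bias.}
It remains to show that $n\|\va_n^\beta\|^2 \to 0$. The Lipschitz function
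$\vbeta$ is differentiable at almost every $t$. At such points put
\begin{align*}
  \omega_h(t) &= \sup_{s \in [0,1],\,|s-t| \leq h}
     |\vbeta(s) - \vbeta(t) - \vbeta'(t)(s-t)|, \\
  e_h(t) &= P\{[t-h,t+h] \not\subset \sI \mid t \in \sI\}.
\end{align*}
By \eqref{weights}, $|\va_n^\beta| \leq \omega_h + Ch^2 + Che_h$. The set $\sI$
has at most $1/\ell$ intervals, so
$\|e_h\|^2 \leq \int_0^1 e_h(t)\dd t \leq 2hE(\ell^{-1})/b_0$. Therefore
\[
  n\|\va_n^\beta\|^2 \leq Cn\|\omega_h\|^2 + Cnh^3 .
\]
If $\vbeta'$ is Lipschitz, then $\omega_h \leq Ch^2$. If $\theta \geq 5/2$,
then $nh^2 = O(1)$, while $\omega_h/h$ is bounded and tends to zero almost
everywhere. Under $H_{1n}$, apply these facts to $\vbeta_0$ and $\vDelta$
separately. In either case the right side tends to zero. \qed

\subsection{Technical Details for Remarks \ref{rmk:cutoff} and
\ref{rmk:formula}} \label{app:remarks}

\subsubsection*{Proof of Remark \ref{rmk:cutoff}}

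Given $x > 0$, choose a matrix function $F$ with finitely many values such that
$E|\vD\vD^\top - F(\vD)| < x$. Condition on the covariates and apply
\eqref{uniform} to each subsample on which $F(\vD_i)$ is constant. This shows
that $n^{-1}\sum_i\delta_i(t)F(\vD_i) \to b(t)EF(\vD)$ uniformly in $t$, in
probability. Replacing $F(\vD_i)$ by $\vD_i\vD_i^\top$ changes the left side by
at most $n^{-1}\sum_i|\vD_i\vD_i^\top - F(\vD_i)|$. Hence
$\sup_t|G_n(t) - G(t)| \leq 2x + o_P(1)$, and $x$ is arbitrary. \qed

\subsubsection*{Proof of Remark \ref{rmk:formula}}

Let $\Lambda_n \to \Lambda$ be the sample version of $\Lambda$, and put
$H_n = (I_p, -\Lambda_n^\top)$ and $\veta_n = \valpha + \Lambda_n\vbeta$. The
rows of $\tX$ are $(H_n\vD_i)^\top$, and
$Y_i = (H_n\vD_i)^\top\vbeta + \vZ_i^\top\veta_n + \epsilon_i$. Since
$\sum_i H_n\vD_i\vZ_i^\top = 0$,
\[
  \sqrt n\,(\hat\vbeta^w - \vbeta)
  = (H_nG_nH_n^\top)^{-1}H_n(\vS_n + Q_n\veta_n),
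\]
where $Q_n = n^{-1/2}\sum_i(\delta_i - b)\vD_i\vZ_i^\top$. By Remark
\ref{rmk:cutoff}, $(H_nG_nH_n^\top)^{-1}H_n$ converges uniformly in probability
to $(b\Psi)^{-1}(I_p, -\Lambda^\top)$. The bound
$E|Q_n(t)|^2 \leq E|\vD|^2|\vZ|^2$ gives $\|Q_n(\veta_n - \veta)\| = o_P(1)$,
and the central limit theorem applies to $\vS_n + Q_n\veta$. The limit
therefore has the covariance of
$(b\Psi)^{-1}\vU\{\delta\epsilon + (\delta - b)\vZ^\top\veta\}$, which is
\eqref{extra}. \qed

\end{document}
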